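# A Short Proof of the Slice Learning Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farias and Li (2019) bound the error with which the slice learning algorithm recovers each slice of a noisy tensor of low slice rank. This note gives a short, self-contained proof of their theorem, with the same dependence on every parameter. It needs four moments of the noise rather than six. The main difficulty is that the estimated subspaces depend on the noise they are used to remove. Since a difference of two projectors has operator norm at most one, a single application of the Cauchy–Schwarz inequality handles this dependence.

## A. Survey of earlier arguments

Table 1 sets the original proof, in Section D of the e-companion to Farias and Li (2019), beside the one given here. Numbers in the middle column refer to that e-companion.

| Ingredient | Farias and Li (2019) | This note |
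|---|---|---|
| Subspace perturbation | A quoted Davis–Kahan theorem (Lemma 2) | One chain of inequalities |
| Fluctuation of the Gram matrix | Two moment expansions, (13) and (15) | One entrywise variance bound |
| Dependence between noise and subspaces | Two mixed moment expansions of degree up to six, (14) and (16) | Cauchy–Schwarz |
| Projection error | Two nested decompositions (Lemma 3) | One identity |
| Noise moments | Six | Four |

**Table 1:** Ingredients of the two proofs.

The proof of Farias and Li is the closest earlier work, and the only earlier proof of the theorem known to me. I keep three of its features: the division into subspace estimation and projection, the shift of the Gram matrix by a multiple of the identity, and the bound on the noise inside the true subspaces. Where they invoke the form of the Davis and Kahan (1970) theorem due to Yu et al. (2015), I use the variational argument of Vu and Lei (2013, Lemma 4.2 and Corollary 4.1), and prove the case needed.

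Related spectral estimators have been studied under other assumptions and losses. Xia and Zhou (2019) give sup-norm bounds for the higher-order SVD, Luo et al. (2021) bound the error of orthogonal iteration over the whole tensor, and Auddy and Yuan (2021) treat rank-one tensors with heavy-tailed noise. Expanding an estimator in differences of projectors is routine in this literature; see, e.g., Agterberg and Zhang (2024).

The main new step is in the third row of the table. Farias and Li multiply the noise energy of a slice by a polynomial upper bound on the squared subspace error, and expand the product. Lemma 2 below shows that it is enough to know that the subspace error is bounded.

## B. Statement of the guarantee

**Model.** A tensor $M\in\mathbb{R}^{m\times m\times n}$ has slices $M^1,\dots,M^n\in\mathbb{R}^{m\times m}$ and unfoldings
$$M_{(1)}=[M^1,\dots,M^n],\qquad M_{(2)}=[(M^1)^\top,\dots,(M^n)^\top].$$
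Suppose $M$ has slice rank at most $r$, meaning that both unfoldings have rank at most $r$. With $\sigma_r$ denoting the $r^{\text{th}}$ largest singular value, put
$$\gamma_M=\frac{r}{m^2n}\min_{i=1,2}\sigma_r^2(M_{(i)}).$$
The guarantee is vacuous if $\gamma_M=0$, so assume $\gamma_M>0$. The column spaces of $M_{(1)}$ and $M_{(2)}$ then have orthonormal bases $U,V\in\mathbb{R}^{m\times r}$. Writing $P_U=UU^\top$, we have $M^k=P_UM^kP_V$ for every $k$.

**Noise.** The observed tensor is $X=M+\epsilon$. The unbalance of the noise is measured by any $\delta\ge0$ such that
$$\min_{\rho\in\mathbb{R}}\left\|\mathsf{E}\big[\epsilon_{(i)}\epsilon_{(i)}^\top\big]-\rho I\right\|_F^2\le m\delta^2,\qquad i=1,2. \tag{1}$$

**Algorithm.** Let $\hat U$ and $\hat V$ hold the $r$ leading left singular vectors of $X_{(1)}$ and $X_{(2)}$, with ties broken by any measurable rule. The slice learning estimator and its slice mean squared error are
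$$\hat M^k=P_{\hat U}X^kP_{\hat V},\qquad \mathrm{SMSE}(\hat M)=\max_{k}\frac1{m^2}\,\mathsf{E}\big\|\hat M^k-M^k\big\|_F^2 .$$

**Theorem 1.** *Let $|M_{ij}^k|\le1$ for all $i,j,k$, and let the $\epsilon_{ij}^k$ be independent with mean zero and $\mathsf{E}[(\epsilon_{ij}^k)^4]\le K^4$. Then, for an absolute constant $c$,*
$$\mathrm{SMSE}(\hat M)\le c\left[\frac{K^2r^2}{m^2}+\frac{K^2(K^4+1)r^2}{\gamma_M^2mn}+\frac{(K^2+1)r^2\delta^2}{\gamma_M^2m^3n^2}\right].$$

Farias and Li obtain this bound assuming $\mathsf{E}[(\epsilon_{ij}^k)^6]\le K^6$, which implies the fourth moment condition by Jensen's inequality. The statement above therefore contains their Theorem 2 and, at $\delta=0$, their Theorem 1.

## C. Proof of Theorem 1

Write $\langle S,T\rangle=\operatorname{tr}(S^\top T)$ for matrices, $\|\cdot\|_{\mathrm{op}}$ for the operator norm, and $\|\xi\|_{L^2}=(\mathsf{E}\,\xi^2)^{1/2}$ for a random variable $\xi$. Note that $\|\epsilon_{ij}^k\|_{L^2}\le K$.

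Step 1 bounds the error of the estimated subspaces. Step 2 converts it into an error on a single slice.

### C.1. Step 1: Error of the Estimated Subspaces

The first lemma uses only the optimality of the leading singular vectors and the additivity of variance.

**Lemma 1.** *Under the hypotheses of Theorem 1, $\mathsf{E}\|P_{\hat U}-P_U\|_F^2$ and $\mathsf{E}\|P_{\hat V}-P_V\|_F^2$ are both at most*
$$\eta^2:=\frac{4r^2}{\gamma_M^2}\left(\frac{K^2(K+2)^2}{mn}+\frac{\delta^2}{m^3n^2}\right).$$

*Proof of Lemma 1.* By symmetry it suffices to treat $U$. Abbreviate $A=M_{(1)}$, $N=\epsilon_{(1)}$, $Y=A+N$ and $\lambda=\gamma_Mm^2n/r$, so that $AA^\top\succeq\lambda P_U$. With $\rho$ the minimizer in (1), set
$$\Delta=P_{\hat U}-P_U,\qquad W=YY^\top-AA^\top-\rho I.$$
Among orthogonal projectors $P$ of rank $r$, the projector onto the $r$ leading eigenvectors of $YY^\top$ maximizes $\langle YY^\top,P\rangle$. Hence $\langle YY^\top,\Delta\rangle\ge0$. Since also $\operatorname{tr}\Delta=0$ and $I-P_{\hat U}\succeq0$,
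$$\frac\lambda2\|\Delta\|_F^2=\lambda\langle P_U,I-P_{\hat U}\rangle\le\langle AA^\top,I-P_{\hat U}\rangle=-\langle AA^\top,\Delta\rangle\le\langle W,\Delta\rangle .$$
By Cauchy–Schwarz,
$$\|\Delta\|_F\le 2\|W\|_F/\lambda. \tag{2}$$

The mean of $W$ is $\mathsf{E}[NN^\top]-\rho I$, and the $mn$ columns of $Y$ are independent. Thus
$$\mathsf{E}\|W\|_F^2=\|\mathsf{E}W\|_F^2+\sum_{a,b=1}^m\operatorname{Var}(W_{ab})\le m\delta^2+\sum_{a,b=1}^m\sum_{j=1}^{mn}\operatorname{Var}(Y_{aj}Y_{bj}). \tag{3}$$
Whether or not $a=b$, we have $\mathsf{E}[N_{aj}^2N_{bj}^2]\le K^4$, so
$$\operatorname{Var}(Y_{aj}Y_{bj})\le\|A_{aj}N_{bj}+N_{aj}A_{bj}+N_{aj}N_{bj}\|_{L^2}^2\le(2K+K^2)^2 .$$
Therefore $\mathsf{E}\|W\|_F^2\le m\delta^2+m^3nK^2(K+2)^2$, and (2) gives the claim. ■

### C.2. Step 2: Error of the Projected Slice

Fix a slice $k$, and let
$$D=\|P_{\hat U}-P_U\|_{\mathrm{op}}+\|P_{\hat V}-P_V\|_{\mathrm{op}}.$$
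Lemma 1 gives $\|D\|_{L^2}\le2\eta$. Moreover $D\le2$ always, since a difference of orthogonal projectors lies between $-I$ and $I$. Replacing the two projectors one at a time gives the identity
$$\hat M^k-M^k=P_U\epsilon^kP_V+(P_{\hat U}-P_U)X^kP_{\hat V}+P_UX^k(P_{\hat V}-P_V),$$
and hence
$$\|\hat M^k-M^k\|_F\le\|U^\top\epsilon^kV\|_F+D\,\|X^k\|_F. \tag{4}$$
The two factors in the last term are dependent. The next lemma shows that this costs little, because the noise energy of a slice stays close to its mean.

**Lemma 2.** *Let $\epsilon$ be as in Theorem 1, and let $D$ be any random variable with values in $[0,2]$, depending on $\epsilon$ in an arbitrary way. Then*
$$\big\|\,D\,\|\epsilon^k\|_F\big\|_{L^2}\le K\big(m\|D\|_{L^2}+1\big).$$

*Proof of Lemma 2.* The variable $Z=\|\epsilon^k\|_F^2$ is a sum of $m^2$ independent terms, so $\mathsf{E}Z\le K^2m^2$ and $\operatorname{Var}(Z)\le K^4m^2$. Put $d=\|D\|_{L^2}$. Since $D\le2$, we have $\|D^2\|_{L^2}\le2d$. By Cauchy–Schwarz,
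$$\mathsf{E}[ZD^2]=d^2\,\mathsf{E}Z+\mathsf{E}\big[(Z-\mathsf{E}Z)D^2\big]\le K^2m^2d^2+K^2m\cdot2d\le K^2(md+1)^2.\qquad ■$$

### C.3. Combining the Steps

Each of the $r^2$ entries of $U^\top\epsilon^kV$ has the form $u^\top\epsilon^kv$ for deterministic unit vectors $u,v$, and
$$\mathsf{E}\big[(u^\top\epsilon^kv)^2\big]=\sum_{i,j}u_i^2v_j^2\,\mathsf{E}\big[(\epsilon_{ij}^k)^2\big]\le\max_{i,j}\mathsf{E}\big[(\epsilon_{ij}^k)^2\big]. \tag{5}$$
So the first term on the right of (4) has $L^2$ norm at most $Kr$. For the second term, use $\|X^k\|_F\le m+\|\epsilon^k\|_F$ and Lemma 2. This yields
$$\big(\mathsf{E}\|\hat M^k-M^k\|_F^2\big)^{1/2}\le Kr+2m\eta+K(2m\eta+1)\le2Kr+2(K+1)m\eta .$$
As $k$ was arbitrary,
$$\mathrm{SMSE}(\hat M)\le\frac{8K^2r^2}{m^2}+\frac{32(K+1)^2r^2}{\gamma_M^2}\left(\frac{K^2(K+2)^2}{mn}+\frac{\delta^2}{m^3n^2}\right).$$
Finally, $(K+1)^2\le2(K^2+1)$ and $(K+1)^2(K+2)^2\le4(K+1)^4\le32(K^4+1)$. Theorem 1 follows with $c=1024$. ■

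## D. Remarks on Tensor Completion

This section is not needed for Theorem 1. Farias and Li also give a bound for partially observed tensors (their Corollary 1). They derive it from an intermediate estimate in their proof, rather than from the statement of the theorem. It too can be obtained without the mixed moment expansions. The argument replaces Lemma 2 by the resampling of one entry, a device familiar from the inequality of Efron and Stein (1981).

**Proposition 1** (Farias and Li (2019), Corollary 1)**.** *Let $|M_{ij}^k|\le1$ for all $i,j,k$. Independently for each entry, let $X_{ij}^k=M_{ij}^k/p$ with probability $p>0$, and $X_{ij}^k=0$ otherwise. If $\epsilon=X-M$ satisfies (1), then for an absolute constant $c$,*
$$\mathrm{SMSE}(\hat M)\le c\left[\frac{r^2}{m^2p}+\frac{r^2}{\gamma_M^2}\left(\frac1{mnp^3}+\frac1{m^2np^4}+\frac1{m^4n^2p^5}+\frac{\delta^2}{m^3n^2p}\right)\right].$$

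*Proof of Proposition 1.* The noise entries are independent and centered, so (2)–(5) apply, with the same notation. Each entry of $Y$ has second moment at most $p^{-1}$ and fourth moment at most $p^{-3}$. By (3),
$$\mathsf{E}\|W\|_F^2\le m\delta^2+m^3np^{-2}+m^2np^{-3}.$$
Fix an entry $Y_{aj}$, and let $W'$ be $W$ recomputed with this entry replaced by an independent copy. Then $W'$ has the same law as $W$, and differs from it only in row and column $a$. Since $Y_{aj}$ changes by at most $p^{-1}$ and its square by at most $p^{-2}$,
$$\|W\|_F^2\le2\|W'\|_F^2+2\|W-W'\|_F^2\le 2\Big(\|W'\|_F^2+2p^{-2}\sum_{b\ne a}Y_{bj}^2+p^{-4}\Big).$$
The last expression is independent of $Y_{aj}$. Multiply by $Y_{aj}^2$, take expectations, average over the $m^2$ entries of slice $k$, and apply (2):
$$\frac1{m^2}\mathsf{E}\big[\|X^k\|_F^2\,\|P_{\hat U}-P_U\|_F^2\big]\le\frac{8r^2}{\gamma_M^2m^4n^2p}\left(m\delta^2+\frac{m^3n}{p^2}+\frac{3m^2n}{p^3}+\frac1{p^4}\right).$$
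The same bound holds for $V$, and (5) gives $\mathsf{E}\|U^\top\epsilon^kV\|_F^2\le r^2/p$. Squaring (4) and inserting these three estimates proves the claim. ■
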